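# How far a budget can lower the epidemic peak in the diffusive SIR model on a long interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the well-mixed SIR model, Molina and Rapaport proved that an $L^1$ budget $Q$ on the attenuation of transmission divides the epidemic peak by $1+\gamma Q$, down to the initial prevalence. We study the same problem when the infection diffuses from one end of an interval of length $L\to+\infty$ and the control depends freely on time and place. The initial prevalence is nonincreasing and decays at least at the exponential rate of the slowest travelling wave. We prove that no per capita budget $o(L)$ brings the peak of the total number of infected asymptotically below an explicit level $P^\star$, which exceeds half the load of that uncontrolled wave. For targets between the initial load and $P^\star$, we give explicit asymptotic lower and upper bounds on the minimal budget, both linear in $L$. They coincide when the initial decay is not too steep, and differ by a factor of at most $5/4$ otherwise. The strategy acts ahead of the epidemic, on a zone whose width follows a cycloid.

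## 1 Introduction

The SIR model with attenuated transmission is the standard setting for studying how interventions flatten an epidemic curve. Morris et al. [3] minimized the peak for an intervention of prescribed duration. Miclo et al. [4] and Avram et al. [5] minimized the cost under a ceiling on the prevalence. Molina and Rapaport [1] minimized the peak under an $L^1$ budget $Q$ and found the value in closed form: as long as it stays above the initial prevalence, the peak is divided by $1+\gamma Q$, where $\gamma$ is the recovery rate. Their "null-singular-null" (NSN) feedback waits for the prevalence to reach the target, then holds it there until herd immunity. They extended it to a class of planar systems in [2]. These works concern well-mixed populations. Spatially targeted lockdowns have been computed numerically (see for instance [6]), but we know of no explicit value or lower bound for the budget-constrained peak in a reaction-diffusion model.

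Here we ask how much of the reduction obtained in [1] remains when the epidemic has to cross a territory of length $L$. A wave of speed $c$ that leaves herd immunity behind it carries a load at least proportional to $c$. To lower the peak substantially one must therefore slow the wave, and we show that this takes a per capita budget proportional to $L$. For initial prevalences that decay like the slowest travelling wave, we find the exact constant for all targets above the initial load if the initial reproduction number is at most $2$, and for an explicit range of targets otherwise. For localized outbreaks we find it within a factor $5/4$.

The closest results on slowing fronts are those of Bressan, Chiri and Salehi [8], continued in [9, 10]. For invasion models, notably bistable ones, they study the least $L^1$ cost of a travelling profile of given speed. Such a profile has a fixed cost per unit time, whereas the strategy found here has a cost per unit time proportional to $L$ and is not a travelling profile. We use the logarithmic transformation of Freidlin [11] and Evans and Souganidis [12]. We test the resulting Hamilton–Jacobi inequality against a density bounded by one, in the spirit of the duality for mean field games with density constraints [13]. The main difficulty is that an arbitrary control need not produce a front: it may pause the epidemic, infect places out of order, or overshoot herd immunity to form barriers. We construct a clock and a Lyapunov functional that cover all these cases.

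Section 2 sets the problem. Section 3 introduces a travelling feedback and gives its first properties. Section 4 computes its budget and proves the lower bound. Section 5 evaluates the formulas and compares them with the well-mixed case.

## 2 Definitions and problem statement

For $x\in[0,L]$ with $L\ge1$, we consider

$$
\partial_tS=-J,\qquad \partial_tI=\partial_{xx}I+J-\gamma I,\qquad J=\beta(1-u)SI, \tag{1}
$$

with $\partial_xI=0$ at $x=0$ and $x=L$. The unit of length is chosen so that the diffusion coefficient is one. A control is any measurable function $u(t,x)$ with values in $[0,1]$.

**Assumption 1.** $S(0,\cdot)=S_0$ is constant, and $S_h:=\gamma/\beta<S_0\le1$.

Put $r:=\beta S_0-\gamma>0$ and $c^\star:=2\sqrt r$. On the whole line and without control, $c^\star$ is the least speed of the travelling waves of (1) [7]. The leading edge of the slowest wave decays at the exponential rate $\sqrt r$.

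**Assumption 2.** $I(0,\cdot)$ is the restriction of a continuous nonincreasing function $I_0:[0,+\infty)\to[0,1]$, independent of $L$ and not identically zero. The limit
$$a_0:=\lim_{x\to+\infty}-\frac{\log I_0(x)}{x}$$
exists and belongs to $[\sqrt r,+\infty]$.

The case $a_0=\sqrt r$ describes an established wave, and $a_0=+\infty$ includes outbreaks with compact support. Both assumptions are in force throughout. We write $\|I_0\|_1$ for the integral of $I_0$ over $[0,+\infty)$.

The *peak* of a control is $\sup_{t\ge0}\int_0^LI\,dx$, and its per capita *budget* is $\frac1L\int_0^{\infty}\!\int_0^Lu\,dx\,dt$. We study

$$
\mathcal P_L(Q):=\inf\{\text{peak}:\ \text{budget}\le Q\},\qquad 
\mathcal Q_L(P):=\inf\{\text{budget}:\ \text{peak}\le P\},
$$

with $\inf\emptyset=+\infty$.

**Remark 1.** With data and controls independent of $x$, this would be the problem of [1]. Our lower bounds hold a fortiori if $u$ must be uniform in space, or if each place has its own budget $Q$.

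We parameterize the target peaks by speeds:

$$
P_c:=\frac{c\,(S_0-S_h)}{\gamma}=\frac{cr}{\beta\gamma},\qquad P^\star:=P_{c^\star}.
$$

For $c\in(0,c^\star)$, the polynomial $g(a):=a^2-ca+r$ is positive. For $a\in[0,+\infty]$ we define

$$
\Lambda(a):=\frac1r+c\int_0^a\frac{d\alpha}{g(\alpha)^2},\qquad q(c,a):=\frac1{2\beta S_0\,c\,\Lambda(a)}. \tag{2}
$$

Let $a_c>c$ be the positive root of $a^2-ca=\gamma$, so that $g(a_c)=\beta S_0$.

We extend solutions and controls to even $2L$-periodic functions of $x$, and write $\Gamma_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$. By standard parabolic theory, (1) has a unique global solution. For $t>0$, $I$ is a positive strong solution and $\partial_xI$ is continuous. Since $-\gamma I\le J-\gamma I\le rI$, comparison gives

$$
e^{-\gamma s}\,\Gamma_s*I(t)\le I(t+s)\le e^{rs}\,\Gamma_s*I(t). \tag{3}
$$

**Lemma 1.** *The following estimates hold with constants independent of $L$ and $u$.*

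1. *$I(t,x)\ge C^{-1}e^{-\gamma t}\Gamma_t(|x|+1)$ for $t>0$, and $I(4,x)\ge C^{-1}I_0(|x|+1)$.*
2. *For each $M\ge1$, one has $I(t+\tau,y)\ge I(t,x)/C_M$ whenever $t\ge1$, $1\le\tau\le M$ and $|x-y|\le M$.*
3. *If $t\ge1$ and $0\le x\le y\le L$, then $I(t,y)\le C\max_{1\le s\le t}e^{r(t-s)}I(s,x)$.*

*Proof.* The extended datum satisfies $I(0,y)\ge I_0(|y|)$. Item 1 follows from (3) by restricting the convolution to $y\in[0,1]$, or to $|y-x|\le1$.

For item 2, apply (3) from time $t-1$ and use
$$\Gamma_{1+\tau}(z+d)\ge(1+\tau)^{-1/2}e^{-d^2/4}\,\Gamma_1(z).$$

The Neumann heat flow preserves monotonicity, so (3) gives $I(1,y)\le e^{r+\gamma}I(1,x)$ for $0\le x\le y\le L$. Item 3 is then the maximum principle for $e^{-rs}I(s,\cdot)$ on $[1,t]\times[x,2L-x]$. ∎

## 3 The travelling feedback

Fix $c\in(0,c^\star)$ and a small $\varepsilon>0$. In this section and in Proposition 1, $L$ is taken large once $\varepsilon$ is fixed. Constants $C$ may depend on $\varepsilon$ but not on $L$. Constants in $O(\cdot)$ depend on neither.

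Put $a_1:=\min(a_0,a_c)$, $T:=L/c$ and $F(t):=ct+\varepsilon L$. Define a nonincreasing function $a:[0,T]\to[\varepsilon,a_1]$ and a preventive control $v$ by

$$
\Lambda(a(t))=\max\Big\{\Lambda(\varepsilon),\Big(1-\frac tT\Big)\Lambda(a_1)\Big\},\qquad 
v(t,x):=\frac{\big(g(a)+\dot a\,(x-F)\big)_+}{\beta S_0}\quad(x>F).
$$

By convexity, $g\le\beta S_0$ on $[0,a_c]$, so $0\le v\le1$. Finally, let

$$
j_0:=\frac{c\varepsilon}L\ \le\ j_1:=\frac{c\,(S_0-S_h-2\varepsilon)}{\varepsilon L}.
$$

**Definition 1.** The *travelling feedback* is $u=1-J/(\beta SI)$, where

$$
J=\begin{cases}
\min\{\beta(1-v)SI,\ j_1\}, & t<T,\ x>F(t)\quad\text{(ahead)},\\
\min\{\beta SI,\ j_1\}, & t<T,\ ct<x\le F(t)\quad\text{(band)},\\
\min\{\beta SI,\ j_0\}, & t<T,\ x\le ct\quad\text{(rear)},\\
\min\{\beta SI,\ \gamma P_c/L\}, & t\ge T.
\end{cases}
$$

The incidence $J$ is locally Lipschitz in $(S,I)$ and lies in $[0,\beta SI]$. The closed loop is therefore well posed and generates a control. A typical place goes through three phases:

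1. it is restricted before the epidemic arrives;
2. in the band, its incidence is held constant until herd immunity is almost reached, as on the singular arc of the NSN feedback;
3. it is then almost free of restrictions.

**Remark 2.** While $a>\varepsilon$, put $h:=L/(\Lambda(a_1)g(a))$. Then $\dot a=-g/h$ and

$$
\beta S_0v=g(a)\Big(1-\frac{x-F}h\Big)_+. \tag{4}
$$

Thus $h$ is the width of the preventive zone. It satisfies $\dot h=2a-c$, so $h\,(\dot h^2+c^{\star2}-c^2)=4hg$ is constant. Up to the unit of time, this is the equation of the cycloid.

**Lemma 2.** *If $\|I_0\|_1\le P_c$, the peak of the travelling feedback is at most $P_c$. In the band,*

$$
S(t,x)\ge S_0-\frac CL-\frac{j_1}c\,(F(t)-x)\ge S_h+\varepsilon. \tag{5}
$$

*Proof.* Let $I^{\rm in}(t)=e^{-\gamma t}\Gamma_t*I(0)$. For $t\le T$, Duhamel's formula gives

$$
I(t)=I^{\rm in}(t)+\int_0^te^{-\gamma s}\,\Gamma_s*J(t-s)\,ds\le I^{\rm in}(t)+\frac{j_1}\gamma. \tag{6}
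$$

Since $a_1\le a_0$, we have $I_0(x)\le e^{a_1\varepsilon L/2-a_1x}$ on $[0,L]$. Since $a_1^2-\gamma\le ca_1$, comparison gives
$$I^{\rm in}\le e^{a_1\varepsilon L/2+a_1ct}\big(e^{-a_1x}+e^{-a_1(2L-x)}\big).$$
This is exponentially small in $L$ at $x=F(t)\le L$. Hence $I(t,F(t))\le2j_1/\gamma$.

On $F(t)\le x\le L$ we have $\partial_tI-\partial_{xx}I\le(r-\beta S_0v)I$. Let $z$ be either $x-F$ or $2L-x-F$. As $z\ge x-F$ and $\dot a\le0$,
$$(\partial_t-\partial_{xx})e^{-az}=(r-g(a)-\dot az)\,e^{-az}\ge(r-\beta S_0v)\,e^{-az}.$$
So $\frac{2j_1}\gamma\big(e^{-a(x-F)}+e^{-a(2L-x-F)}\big)$ is a supersolution. It satisfies the Neumann condition at $L$, and it dominates $I$ at $t=0$ and at $x=F(t)$. Therefore

$$
I(t,x)\le\frac{4j_1}\gamma\,e^{-\varepsilon(x-F(t))}\qquad\text{ahead of the band.} \tag{7}
$$

By (7), $S$ loses at most $C/L$ at each place before the band arrives, which gives (5). Also by (7), the total incidence ahead of the band is at most $C/L$. For $t<T$ it follows that
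$$\int_0^LJ\,dx\le c\varepsilon+c(S_0-S_h-2\varepsilon)+C/L\le\gamma P_c.$$
The same bound holds for $t\ge T$ by definition. Since $\frac d{dt}\int I=\int J-\gamma\int I$, the peak is at most $P_c$. ∎

**Lemma 3.** *There is $K$, independent of $\varepsilon$ and $L$, such that $S(x/c,x)\le S_h+3\varepsilon$ for all $x\in[K\varepsilon L,(1-\varepsilon)L]$.*

*Proof.* We first show that the epidemic keeps up with the band, using a subsolution in a moving window as in [14]. Choose $d,\rho>0$ with $c^2/4+\pi^2/d^2+\rho<r$. Put $\kappa=e^{-cd/2}/(\beta S_0)$ and $K_1=\gamma+(1+c)^2$. For $t\ge\varepsilon L$, $F(t)\le L$ and $\xi=F(t)-x\in[0,d]$, define
$$z=\min\big\{e^{\rho(t-\varepsilon L)-K_1\varepsilon L},\ \kappa j_1\big\}\,e^{c\xi/2}\sin(\pi\xi/d).$$
In this window $S\ge S_0-C/L$ by (5), so
$$\partial_tz-\partial_{xx}z+\gamma z\le(\rho+c^2/4+\pi^2/d^2+\gamma)z\le\beta Sz=\min\{\beta Sz,j_1\}.$$
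Lemma 1(1) gives $z\le I$ at $t=\varepsilon L$. By comparison, $I(t,F(t)-d/2)\ge\kappa j_1$ as soon as $t\ge(1+K_1/\rho)\varepsilon L$ and $F(t)\le L$.

Take $K=1+c(1+K_1/\rho)$ and $x\in[K\varepsilon L,(1-\varepsilon)L]$. Define $t_x$ by $F(t_x)=x+d/2$, so that $I(t_x,x)\ge\kappa j_1$. Define $d'$ by $\pi^2/d'^2=\beta\varepsilon/2$, and let $t'=t_x+1+d'/c$.

The interval $|y-x|\le d'/2$ lies in the band for $t'\le t<(x-d'/2)/c$. By Lemma 1(2), $I(t',\cdot)\ge j_1/C$ on it. Since $\beta S\ge\gamma+\beta\varepsilon$ in the band, the function
$$j_1\min\big\{C^{-1}e^{\beta\varepsilon(t-t')/2},\ (\gamma+\beta\varepsilon)^{-1}\big\}\cos\big(\pi(y-x)/d'\big)$$
is a subsolution there. After a bounded time, it gives $\beta SI\ge j_1$ at $x$.

Thus $J(t,x)=j_1$ throughout the stay of $x$ in the band, except during a time at most $C$. This stay lasts $\varepsilon L/c$, so $S(x/c,x)\le S_h+2\varepsilon+C/L$. ∎

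## 4 Optimal budget

We begin with the budget of the travelling feedback.

**Proposition 1.** *If $c\in(0,c^\star)$ and $\|I_0\|_1\le P_c$, then*
$$\limsup_{L\to\infty}\frac{\mathcal Q_L(P_c)}L\le q\big(c,\min(a_0,a_c)\big).$$

*Proof.* By Lemma 2 it suffices to estimate $\iint u$. For $t<T$, the strip $|x-ct|\le2\varepsilon L$ and the places excluded from Lemma 3 have total area $O(\varepsilon)L^2$. There we use $u\le1$. Three regions remain.

*Rear.* Suppose $x<ct-2\varepsilon L$. In (6), $J(t-s,y)\le j_0$ when $s\le\varepsilon L/c$ and $|y-x|\le\varepsilon L$. The rest of the integral and $I^{\rm in}$ are exponentially small in $L$, so $I\le(1+\varepsilon)j_0/\gamma$. By Lemma 3,
$$u\le(\beta SI/j_0-1)_+=O(\varepsilon).$$

*Ahead.* If $x>ct+2\varepsilon L$, the cap $j_1$ is inactive by (7), and $u=v$. Put $\lambda=\Lambda(\varepsilon)/\Lambda(a_1)$. Up to time $(1-\lambda)T$, (4) gives
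$$\beta S_0\int v\,dx\le\frac{gh}2=\frac L{2\Lambda(a_1)}.$$
Afterwards, $\beta S_0v=g(\varepsilon)$ on a length at most $c(T-t)$. Hence
$$\beta S_0\iint v\le\frac{L^2}{2c\Lambda(a_1)}\Big(1-\lambda+\lambda\,g(\varepsilon)\Lambda(\varepsilon)\Big).$$
The bracket tends to $1$ as $\varepsilon\to0$, because $g(0)\Lambda(0)=1$.

*After time $T$.* Let $\Sigma=\int_T^\infty\!\int_0^LJ$. Since $u>0$ only where $J=\gamma P_c/L$, the remaining cost is at most $L\Sigma/(\gamma P_c)$.

Put $\zeta(x)=\beta\int_T^\infty I\,dt$. Integrating (1) shows that the mean of $\zeta$ over $[0,L]$ is at most $m:=(P_c+\Sigma)/(LS_h)$. Moreover, $S(\infty,x)\ge S(T,x)e^{-\zeta(x)}$. Lemma 3 and Jensen's inequality give
$$\Sigma\le\int_0^LS(T,x)(1-e^{-\zeta})\,dx\le LS_h(1-e^{-m})+O(\varepsilon)L.$$
Thus $m-1+e^{-m}=O(\varepsilon)$, so $m=O(\sqrt\varepsilon)$. The remaining cost is $O(\sqrt\varepsilon)L^2$.

We add these contributions, let $L\to\infty$, and then let $\varepsilon\to0$. ∎

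The main result is the following bound, valid for all controls.

**Proposition 2.** *Under Assumptions 1 and 2, for every $c\in(0,c^\star)$,*
$$\liminf_{L\to\infty}\frac{\mathcal Q_L(P_c)}L\ge q(c,a_0).$$

For the proof, denote the target speed by $c_0$. Take $c\in(c_0,c^\star)$ with $\mu:=\sqrt{c_0/c}\ge1/2$, and let $g$ and $\Lambda$ refer to $c$. Put $K_0=r+2(\gamma+1)$. We shall show that every control with peak at most $P_{c_0}$ satisfies

$$
\beta S_0\iint u\ge\frac{L^2}{2c\Lambda(a_0)}-K_0(1-\mu)L^2-o(L^2). \tag{8}
$$

From now on, constants $C$ and terms $o(\cdot)$ may depend on $c$ and $c_0$, but not on the control. Letting $L\to\infty$ and then $c\downarrow c_0$ in (8) gives the proposition.

The first lemma replaces (1) by a first-order inequality. In it, $\varphi$ is a local average of $-\log I$, up to a constant. The function $b$ measures past infections, with $b=1$ corresponding roughly to herd immunity.

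**Lemma 4.** *For $L$ large, there are nonnegative functions $\varphi,b,p$ on $[4,+\infty)\times[0,L]$, with $\varphi$ smooth in $x$ and locally Lipschitz in $t$, and $\partial_tb$ continuous, such that*
$$\iint p\le\beta S_0\iint u,\qquad b(4,\cdot)=0,\qquad\partial_tb\ge0,\qquad\int_0^L\partial_tb\,dx\le\mu c.$$
*Put $\psi:=\varphi-\int_4^tp\,ds$ and $G(t):=\sup\{x:b(t,x)>0\}$, with $\sup\emptyset=0$. Then:*

1. *$\partial_t\psi\le-\mu\big((\partial_x\varphi)^2+r(1-b)\big)$ for a.e. $t\le L^4$.*
2. *$\varphi\le C\log L$ wherever $\partial_tb>0$.*
3. *If $n\in[4,L^4]$ is an integer and $G(n)<x<G(n+1)$, then $\psi(n,x)\le K_0(1-\mu)L+C\log L$.*
4. *$\varphi(4,x)\le C(1+x^2)$. If $a_0<\infty$, then also $\varphi(4,x)\le a_0x+o(L)$ uniformly on $[0,L]$.*

*Proof.* By (3) and the bound on the peak, $I\le A$ for a constant $A$. Let $k_1$ be an even probability density that is the square of a smooth function supported in $[-1,1]$. Put $k(x)=k_1(x/\theta)/\theta$, with $\theta$ to be fixed independently of $L$. Define

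$$
\varphi=k*\log\frac AI,\qquad p=\beta S_0\,k*u,\qquad b(t)=\frac{\beta\gamma}{\mu r}\int_1^{t-3}\big(k*I(s)-L^{-5}\big)_+ds.
$$

Convolution with $k$ preserves integrals over $[0,L]$. This gives the bound on $p$, and $\int\partial_tb\le\beta\gamma P_{c_0}/(\mu r)=\mu c$.

*Item 1.* The function $w=\log(A/I)$ satisfies
$$\partial_tw\le\partial_{xx}w-(\partial_xw)^2-r+\beta(S_0-S)+\beta S_0u.$$
Young's and Jensen's inequalities give
$$k*\partial_{xx}w=k'*\partial_xw\le(1-\mu)\,k*(\partial_xw)^2+\frac1{4(1-\mu)}\int\frac{k'^2}k,\qquad k*(\partial_xw)^2\ge(\partial_x\varphi)^2.$$

The function $R=\gamma\int_0^tI\,ds$ solves $\partial_tR-\partial_{xx}R+\gamma R=\gamma\big(S_0-S+I(0)\big)$. Hence $0\le R\le2$, and
$$k*(S_0-S)\le k*R+k*I+2\|k''\|_1/\gamma.$$
For $4\le t\le L^4$, the definition of $b$ gives
$$\beta\,k*R\le\mu rb+\beta\gamma/L+4\beta\gamma\sup k*I.$$

For $L\ge\theta$ we have $k*I\le2P_{c_0}\|k\|_\infty$. The quantities $\|k\|_\infty$, $\|k''\|_1$ and $\int k'^2/k$ all tend to zero as $\theta\to\infty$. We fix $\theta$ so that, for large $L$, the error terms above add up to at most $(1-\mu)r$. This proves item 1.

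*Item 2.* If $\partial_tb(t,x)>0$, then $I(t-3,y)>L^{-5}$ for some $y$ with $|y-x|\le\theta$. By Lemma 1(2), $I(t,\cdot)\ge L^{-5}/C$ on $[x-\theta,x+\theta]$.

*Item 4.* This follows from Lemma 1(1) and Assumption 2. The same lemma gives $\varphi(L,x)\le(\gamma+1)L$ for large $L$.

*Item 3.* We have $b(\cdot,x)=0$ on $[4,n]$. By item 1 and $\psi\le\varphi$,

$$
\psi(n,x)\le\varphi(s,x)-\mu r(n-s)\qquad\text{for all }s\in[4,n]. \tag{9}
$$

If $rn\ge K_0L$, the choice $s=L$ gives $\psi(n,x)\le0$.

Suppose now that $rn<K_0L$. There are $y>x$ and $t\in[n,n+1]$ with $\partial_tb(t,y)>0$. By Lemma 1(2), $I(t-2,y)\ge L^{-5}/C$. By Lemma 1(3), there is $s_0\in[1,n-1]$ with
$$I(s_0,x)\ge e^{-r(n-s_0)}L^{-5}/C.$$
Put $s=\max(4,s_0+1)\le n$. Lemma 1(2) gives $\varphi(s,x)\le r(n-s)+C\log L$. Then (9) yields $\psi(n,x)\le(1-\mu)rn+C\log L$, as required. ∎

Next we define a clock that ignores the infections occurring behind the immunized region:
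$$N(t):=\min_{y\in[0,L]}\Big(y+\int_y^Lb(t,x)\,dx\Big).$$
Let $Y(t)$ be the largest minimizer. Then $0\le Y\le N\le L$ and $N(4)=0$.

**Lemma 5.** *The function $Y$ is nondecreasing. The function $N$ is Lipschitz, with $\dot N=\int_Y^L\partial_tb\,dx\in[0,\mu c]$ almost everywhere. Moreover,*
$$\Pi(t):=\int_4^t\int_{Y(s)}^L\big(x-N(s)\big)\,\partial_tb(s,x)\,dx\,ds\ge0.$$

*Proof.* If $y<Y(t)$, then $\int_y^{Y(t)}(b-1)\,dx\ge0$ at time $t$, and hence at all later times. So $Y$ is nondecreasing.

The function $N$ is a minimum of uniformly Lipschitz functions. The $C^1$ function $s\mapsto Y(t)+\int_{Y(t)}^Lb(s,x)\,dx$ touches it from above at $s=t$. This gives $\dot N$.

Let $m_t(x)=\int_4^t\mathbf 1_{x>Y(s)}\,\partial_tb(s,x)\,ds$. Its total mass is $N(t)$. Fix $y\in(0,L]$. While $Y(t)<y$, we have $m_t=b(t,\cdot)$ on $[y,L]$, so
$$\int_0^ym_t\,dx=N(t)-\int_y^Lb\,dx\le y.$$
The left side is continuous in $t$ and stops varying once $Y(t)\ge y$. Thus $\int_0^ym_t\le y$ at all times. It follows that
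$$\int_0^Lx\,m_t\,dx=\int_0^L\!\!\int_y^Lm_t\,dx\,dy\ge\int_0^{N}(N-y)\,dy=\frac{N^2}2=\int_4^tN\dot N\,ds,$$
which is $\Pi(t)\ge0$. ∎

*Proof of Proposition 2.* Put $\ell=L-N$ and $\nu=\dot N/c\in[0,\mu]$. Freeze $\psi$ at each place when $Y$ reaches it:
$$\Psi(t,x):=\varphi(4,x)+\int_4^t\mathbf 1_{x>Y(s)}\,\partial_t\psi(s,x)\,ds.$$
Since $Y$ is nondecreasing, $\Psi=\psi$ for $x>Y(t)$. Since $\varphi\ge0$, we have $\Psi(t,x)\ge-\int_4^\infty p(s,x)\,ds$ everywhere.

By Lemma 4(1),
$$\frac d{dt}\int_0^L\Psi\,dx\le-\mu r\int_Y^L(1-b)\,dx=-\mu r\ell.$$
If $\ell>1$ throughout $[4,L^4]$, then $\iint p\ge\mu r(L^4-4)-CL^3$, and (8) holds. We may therefore assume that $\ell$ first equals $1$ at a time $t_f\le L^4$, and work on $[4,t_f]$.

*Step 1: a family of test intervals.* The function $H=\Lambda g$ satisfies $H(0)=1$, $H'(0)=0$ and $H''=2\Lambda$, so it is increasing. For $a\ge0$, define
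$$h=\frac{\ell}{H(a)},\qquad X=N+h\in(N,L],\qquad V=\frac{ah^2}2+\frac{\ell^2}{2c\Lambda(a)}.$$
When $V$ is differentiated as a function of $(a,h,\ell)$, the coefficient of $da$ is $h^2/2-\ell^2/(2H^2)=0$. Using $\ell/\Lambda=hg$, we obtain

$$
dV=ah\,dX-\frac hc\,(a^2+r)\,dN. \tag{10}
$$

*Step 2: choice of $a(t)$.* Start with $a(4^-)=\bar a$, where $\bar a=a_0$ if $a_0<\infty$ and $\bar a=L^{1/4}$ otherwise.

At each integer $n\ge4$, if $X(n^-)<G(n+1)$, lower $a$ instantaneously until $X(n)=G(n+1)$. This is possible because $X=L$ when $a=0$. Otherwise leave $a$ unchanged. On $[n,n+1)$, set
$$\Lambda(a(t))=\max\Big\{\frac1r,\ \Lambda(a(n))\frac{\ell(t)}{\ell(n)}\Big\}.$$

While $a>0$, the product $hg=\ell/\Lambda$ is constant on this interval. Hence $\dot a=-\nu g/h$ and $\dot h=\nu(2a-c)$. Once $a=0$, we have $X=L$. In both cases, by (10), almost everywhere,

$$
\dot X=2a\nu,\qquad\dot V=\nu h\,(a^2-r). \tag{11}
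$$

Thus $a$ is nonincreasing and $X$ is nondecreasing. On $[n,n+1)$ we have $X\ge G(n+1)$, so $b$ and $\partial_tb$ vanish to the right of $X$. In particular, $\int_Y^X(1-b)\,dx=h$.

*Step 3: the Lyapunov functional.* Define
$$W(t):=\int_0^{X}\Psi\,dx-V+\frac{a^2}c\,\Pi.$$
Between integer times $W$ is Lipschitz, and $\Psi=\psi$ near $x=X$ because $Y\le N<X$. Lemma 4(1), together with $\psi\le\varphi$ and $\nu\le\mu$, gives

$$
\frac d{dt}\int_0^X\Psi\,dx\le2a\nu\,\varphi(t,X)-\nu\int_Y^X(\partial_x\varphi)^2dx-\nu rh. \tag{12}
$$

Let $y\in[Y,X]$ satisfy $\partial_tb(t,y)>0$. By Lemma 4(2) and $2a\,\partial_x\varphi\le(\partial_x\varphi)^2+a^2$,
$$2a\,\varphi(t,X)\le C\bar a\log L+\int_Y^X(\partial_x\varphi)^2dx+a^2(X-y).$$
Multiply by $\partial_tb(t,y)/c$ and integrate over $y\in[Y,X]$. Since $\int_Y^X(X-y)\,\partial_tb\,dy=h\dot N-\dot\Pi$, we get

$$
2a\nu\,\varphi(t,X)\le C\bar a\nu\log L+\nu\int_Y^X(\partial_x\varphi)^2dx+\nu ha^2-\frac{a^2}c\dot\Pi. \tag{13}
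$$

Combining (11), (12) and (13), and using $\dot a\le0\le\Pi$,
$$\dot W\le C\bar a\nu\log L+\frac{2a\dot a}c\,\Pi\le C\bar a\nu\log L.$$
As $\int\nu\,dt\le L/c$, the total increase of $W$ between integer times is at most $C\bar aL\log L=o(L^2)$.

At a jump, $V$ does not decrease, by (10), and $a^2\Pi$ does not increase. The added interval $(X(n^-),X(n))$ lies in $(G(n),G(n+1))$ and to the right of $Y(n)$. The added intervals are disjoint. By Lemma 4(3), the jumps increase $W$ by at most $K_0(1-\mu)L^2+CL\log L$ in total. Hence

$$
W(t_f)\le W(4^-)+K_0(1-\mu)L^2+o(L^2). \tag{14}
$$

*Step 4: the end points.* At time $4^-$ we have $N=\Pi=0$ and $X=h=L/H(\bar a)$. So
$$W(4^-)=\int_0^h\big(\varphi(4,x)-\bar ax\big)\,dx-\frac{L^2}{2c\Lambda(\bar a)}.$$
If $a_0<\infty$, the integral is at most $o(L^2)$ by Lemma 4(4). If $a_0=\infty$, then $h\le rL/g(\bar a)\le C\sqrt L$, and the integral is at most $CL^{3/2}$. In both cases $\Lambda(\bar a)\le\Lambda(a_0)$.

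At time $t_f$ we have $h\le\ell=1$, so
$$W(t_f)\ge-\iint p-\frac{\bar a}2-\frac r{2c}.$$
Inserting these two estimates in (14) gives (8). ∎

**Corollary 1.** *Let $c\in(0,c^\star)$ and $\|I_0\|_1\le P_c$. If $a_0\le a_c$, then*

$$
\lim_{L\to\infty}\frac{\mathcal Q_L(P_c)}L=\frac1{2\beta S_0\,c}\left(\frac1r+c\int_0^{a_0}\frac{d\alpha}{(\alpha^2-c\alpha+r)^2}\right)^{-1}. \tag{15}
$$

*For every $a_0\in[\sqrt r,+\infty]$, all limit points of $\mathcal Q_L(P_c)/L$ lie in $\big[q(c,a_0),\tfrac54\,q(c,a_0)\big]$.*

*Proof.* Formula (15) follows from Propositions 1 and 2. For the second claim, since $a_c>c$, it suffices to show that $\Lambda(\infty)\le\frac54\Lambda(c)$. With $z=\alpha-c/2$ and $\delta^2=r-c^2/4$, a primitive of $g^{-2}$ is

$$
\frac z{2\delta^2(z^2+\delta^2)}+\frac1{2\delta^3}\arctan\frac z\delta. \tag{16}
$$

Write $c=c^\star\sin\omega$ with $0<\omega<\pi/2$, and put $m=\omega+\sin\omega\cos\omega$. Then
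$$r\Lambda(c)=1+\frac{2m\sin\omega}{\cos^3\omega},\qquad r\Lambda(\infty)-r\Lambda(c)=\frac{(\pi/2-m)\sin\omega}{\cos^3\omega}.$$
The claim becomes $\cos^3\omega/\sin\omega+6m\ge2\pi$. The left side has derivative $\cos^2\omega\,(9-\cot^2\omega)$. Its minimum is therefore $\frac92+6\arctan\frac13>6.4>2\pi$. ∎

For $a_0=\sqrt r$, the condition $a_0\le a_c$ reads $c\ge(r-\gamma)/\sqrt r$. It holds for every $c$ when $\beta S_0\le2\gamma$, and for $c\ge c^\star/2$ whatever the parameters.

We can now return to the minimal peak.

**Corollary 2.**

1. *If $Q(L)=o(L)$, then $\liminf\mathcal P_L(Q(L))\ge P^\star$. If $\|I_0\|_1<P^\star$, there is a budget $Q(L)=o(L)$ for which $\mathcal P_L(Q(L))\to P^\star$.*
2. *For each $q_0>0$, there is a unique $c\in(0,c^\star)$ with $q(c,a_0)=q_0$, and $\liminf\mathcal P_L(q_0L)\ge P_c$. If moreover $\|I_0\|_1\le P_c$ and $a_0\le a_c$, then $\mathcal P_L(q_0L)\to P_c$.*

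*Proof.* For fixed $a\ge\sqrt r$, the quantity $c\Lambda(a)$ is continuous and increasing in $c$. It tends to $0$ as $c\to0$. It tends to $+\infty$ as $c\to c^\star$, because $g(\alpha)$ decreases to $(\alpha-\sqrt r)^2$. So $q(\cdot,a)$ is a decreasing bijection from $(0,c^\star)$ onto $(0,+\infty)$.

The lower bounds follow from Proposition 2, applied to every speed below $c^\star$ in item 1 and below $c$ in item 2. The upper bound in item 2 follows from Proposition 1 at speeds slightly above $c$, since $a_c$ increases with $c$. For item 1, the bound of Proposition 1 is at most $q(c,\sqrt r)$ when $c$ is near $c^\star$. It tends to zero, and a diagonal choice gives $Q(L)$. ∎

## 5 Numerical illustrations and discussion

We use the rates of [1], $\beta=0.21$ and $\gamma=0.07$, with $S_0=1$. Table 1 evaluates (2) by means of (16). Budgets are expressed as fractions of $L/c^\star$, the time the uncontrolled wave takes to cross the territory. For $a_0=\sqrt r$, formula (15) applies down to $P=P^\star/4$.

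| Target $P/P^\star$ | 0.9 | 0.75 | 0.5 | 0.25 |
|---|---|---|---|---|
| $a_0=\sqrt r$, exact limit | 0.0166 | 0.0708 | 0.270 | 0.919 |
| $a_0=\infty$, lower bound | 0.0107 | 0.0520 | 0.226 | 0.850 |
| $a_0=\infty$, upper bound | 0.0108 | 0.0538 | 0.245 | 0.919 |

*Table 1. Minimal budget divided by $L/c^\star$, as $L\to\infty$, when $\|I_0\|_1\le P$.*

The level $P^\star$ is close to the load of the uncontrolled wave. Consider a wave of speed $c^\star$ that takes $S$ from $S_0$ to $S_\infty$. Integrating (1) gives
$$\gamma\int I\,dx=c^\star(S_0-S_\infty),\qquad\beta\int I\,dx=c^\star\log(S_0/S_\infty).$$
Thus $S_h$ is the logarithmic mean of $S_0$ and $S_\infty$, which is below their arithmetic mean. Hence $\int I\,dx<2P^\star$. With the rates above, $P^\star$ is about $71\%$ of this load. In the well-mixed model with few initial cases, the budget $Q=1/\gamma$ halves the peak [1]. By Corollary 2, no budget $o(L)$ brings the peak down to half the load of the wave when $L$ is large.

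Just below $P^\star$, the price follows a power $3/2$. By (16), when $a_0>\sqrt r$ and $c\to c^\star$, the bounds of Propositions 1 and 2 are both equivalent to
$$\frac{\sqrt{r/2}}{\pi\beta S_0}\Big(1-\frac{P_c}{P^\star}\Big)^{3/2}.$$
For $a_0=\sqrt r$ the constant is doubled. This law is therefore sharp for localized outbreaks too.

For a given absolute target, the spatial epidemic is nevertheless cheaper to control than the well-mixed one. By [1], a well-mixed population of size $L$ with a small initial load needs a budget equivalent to $LI_h/(\gamma P)$ to keep its load below $P$, where $I_h=\int_{S_h}^{S_0}(1-S_h/S)\,dS$. Since $\Lambda\ge1/r$,
$$q(c,a)\le\frac{(S_0-S_h)^2}{2S_0\,\gamma P_c}<\frac{I_h}{\gamma P_c},$$
and the first inequality becomes an equivalence as $c\to0$.

The timing also differs. The NSN feedback does nothing until the prevalence reaches its target. As $\varepsilon\to0$, the travelling feedback spends almost all of its budget at places that the band has not yet reached, where by (7) the prevalence is exponentially small. This relies on a known feature of deterministic models, namely that arbitrarily small densities can seed an outbreak [15]. Our results do not address finite populations.

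One question remains open. When $a_0>a_c$, the control (4) with initial slope $a_0$ would exceed $1$, and we have not determined the exact constant. Corollary 1 places it within a factor $5/4$.

## References

[1] E. Molina, A. Rapaport, An optimal feedback control that minimizes the epidemic peak in the SIR model under a budget constraint, *Automatica* 146 (2022), 110596.

[2] E. Molina, A. Rapaport, Optimal synthesis for a class of $L^\infty$ optimal control problems in the plane with $L^1$ constraint on the input, arXiv:2302.02658.

[3] D. H. Morris, F. W. Rossine, J. B. Plotkin, S. A. Levin, Optimal, near-optimal, and robust epidemic control, *Communications Physics* 4 (2021), 78.

[4] L. Miclo, D. Spiro, J. Weibull, Optimal epidemic suppression under an ICU constraint, arXiv:2005.01327.

[5] F. Avram, L. Freddi, D. Goreac, Optimal control of a SIR epidemic with ICU constraints and target objectives, *Applied Mathematics and Computation* 418 (2022), 126816.

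[6] P. D. Fajgelbaum, A. Khandelwal, W. Kim, C. Mantovani, E. Schaal, Optimal lockdown in a commuting network, *American Economic Review: Insights* 3 (2021), 503–522.

[7] A. Källén, Thresholds and travelling waves in an epidemic model for rabies, *Nonlinear Analysis* 8 (1984), 851–856.

[8] A. Bressan, M. T. Chiri, N. Salehi, On the optimal control of propagation fronts, *Mathematical Models and Methods in Applied Sciences* 32 (2022).

[9] A. Bressan, M. Zhang, Controlled traveling profiles for models of invasive biological species, arXiv:2302.09728.

[10] S. Bianchini, C. Trifone, Traveling profiles and control cost for a PDE describing the evolution of invasive species, arXiv:2606.23979.

[11] M. Freidlin, Limit theorems for large deviations and reaction-diffusion equations, *Annals of Probability* 13 (1985), 639–675.

[12] L. C. Evans, P. E. Souganidis, A PDE approach to geometric optics for certain semilinear parabolic equations, *Indiana University Mathematics Journal* 38 (1989), 141–172.

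[13] P. Cardaliaguet, A. R. Mészáros, F. Santambrogio, First order mean field games with density constraints: pressure equals price, *SIAM Journal on Control and Optimization* 54 (2016), 2672–2709.

[14] H. Berestycki, O. Diekmann, C. J. Nagelkerke, P. A. Zegeling, Can a species keep pace with a shifting climate?, *Bulletin of Mathematical Biology* 71 (2009), 399–429.

[15] D. Mollison, Dependence of epidemic and population velocities on basic parameters, *Mathematical Biosciences* 107 (1991), 255–287.
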